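# The Loss Entropy of Stable Learning Algorithms: Sharp Dimension-Free Bounds and an $n^{1/4}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss entropy bounds control generalization by counting the loss vectors that an algorithm typically produces on a supersample. We study how large this count can be. Consider an algorithm whose weights move by at most $\beta$ in Euclidean norm when one of $n$ training samples is replaced, with a $K$-Lipschitz and $M$-smooth loss, where $M=\infty$ is allowed. We condition on the supersample and describe the loss differences to root-mean-square accuracy $t$. At constant confidence, the worst-case entropy has a threshold at

$$t_\star=K\beta+\min\{M\beta^2\sqrt n,\ K\beta n^{1/4}\}.$$

Above a constant multiple of $t_\star$ it is $nK^2\beta^2/t^2$ up to logarithmic factors and an additive constant, as for linear predictors. Below a smaller multiple it is of order $n$. Under a weaker mean-square form of stability, we determine it up to universal constants at every resolution. No upper bound requires convexity or depends on the dimension. Consequently, a multiscale loss entropy PAC bound attains the rate $\tilde O(1/\sqrt n)$ for gradient descent and one-pass SGD on every smooth, Lipschitz, bounded convex problem. For nonsmooth losses, it loses a factor $n^{1/4}$ for the worst stable algorithm, even when the loss is convex.

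## 1 INTRODUCTION

Information-theoretic analysis bounds the generalization error by the information that a learner retains about its data (Xu & Raginsky, 2017; Steinke & Zakynthinou, 2020). Recent bounds measure this information in the losses instead of the weights (Hellström & Durisi, 2022; Wang & Mao, 2023a). Dong et al. (2024) obtained PAC bounds from the entropy of the losses, through a union bound over a typical set of loss vectors. They discretize continuous losses and observe that the bin size trades entropy against discretization error.

Their entropies are estimated numerically. This leaves open whether standard algorithms actually have small loss entropy, and at which resolution. There is reason for doubt. Many information-theoretic bounds fail for gradient descent in stochastic convex optimization, even after Gaussian noise is added to the output (Haghifam et al., 2023). Already for linear losses, every learner with optimal sample complexity has conditional mutual information (CMI) of order $n$ on some distribution (Attias et al., 2024). Projection and quantization repair the linear examples (Sefidgaran et al., 2025), but a general nonlinear loss need not survive a low-dimensional projection of the weights.

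In this paper, we determine the worst-case trade-off between loss entropy and resolution for algorithms with stable weights. Our contributions are as follows.

- Mean-square stability and a Lipschitz loss imply a dimension-free bound on the loss entropy (Theorem 2). At constant confidence, it is optimal up to universal constants in all parameters (Theorem 4). The proof perturbs the losses along their own tangent space.

- Under uniform stability, the entropy is nearly that of a linear model down to the resolution $t_\star$ (Theorem 3), and can be of order $n$ just below it (Theorem 4). For nonsmooth losses, changing the resolution by a constant factor moves the worst-case entropy from $\tilde O(\sqrt n)$ to $\Omega(n)$.

- Up to logarithms and the usual sampling term, $t_\star$ is exactly the worst-case error that a multiscale loss entropy bound certifies for stable algorithms (Corollary 1, Theorem 4). This gives the near-optimal rate for unmodified gradient methods on smooth convex problems. On nonsmooth convex problems, gradient descent with random sample weights attains it at constant confidence (Corollary 2).

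## 2 PRELIMINARIES

We write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt m$ for $x\in\mathbb R^m$. The letters $C,c$ denote positive universal constants that may change between occurrences. Logarithms are natural, and $\tilde O$ hides powers of $\log(2n/\delta)$.

**Supersample Setting**
Let $\tilde S=\{Z_{i,0},Z_{i,1}\}_{i=1}^n$ contain $2n$ i.i.d. samples, and let $\sigma$ be independent and uniform on $\{\pm1\}^n$. The $i$-th training sample is $Z_{i,0}$ if $\sigma_i=1$ and $Z_{i,1}$ otherwise. The algorithm returns $w(\sigma)\in\mathbb R^d$. For a real-valued loss $\ell$, the loss differences and the validation error are

$$R_i=\ell(w(\sigma),Z_{i,1})-\ell(w(\sigma),Z_{i,0}),\qquad \Delta=\frac1n\sum_{i=1}^n\sigma_iR_i .$$

Thus $\Delta$ is the test loss minus the training loss. Unless stated otherwise, we condition on $\tilde S$ and on the algorithm's random seed.

**Loss Entropy**
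For $t\ge0$ and $\delta\in(0,1/2]$, the loss entropy at resolution $t$ is

$$H_\delta(t)=\min\Big\{\log|\mathcal C|:\ \mathcal C\subset\mathbb R^n,\ \ \mathbb P\big(\min_{x\in\mathcal C}\|R-x\|>t\big)\le\delta\Big\}.$$

Rounding $R$ to an optimal $\mathcal C$ gives a variable whose Shannon entropy, and hence whose information about $\sigma$, is at most $H_\delta(t)$. At $t=0$, this is the logarithm of the size of the smallest typical set, which Dong et al. (2024, Lemma 11) bound by a Rényi entropy. Unlike them, we condition on $\tilde S$. Without conditioning, even a constant algorithm has $n$ times the entropy of a single loss difference.

**Stability and Regularity**
Let $\sigma^i$ be $\sigma$ with its $i$-th sign flipped, and let $\partial_i=w(\sigma^i)-w(\sigma)$. The algorithm is *$\beta$-uniformly stable* if always $|\partial_i|\le\beta$. This is argument stability in the sense of Liu et al. (2017). It is *$r$-stable* if always $\sum_i|\partial_i|^2\le r^2$. We put $r=\beta\sqrt n$ throughout, so the first condition implies the second.

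The loss is *$(K,M)$-regular* if each $\ell(\cdot,z)$ is $K$-Lipschitz on $\mathbb R^d$ and has an $M$-Lipschitz gradient. The value $M=\infty$ imposes no differentiability. We write

$$M_t=\min\{M,K^2/t\},\qquad t_\star=K\beta+\min\{M\beta^2\sqrt n,\ K\beta n^{1/4}\}.$$

## 3 MAIN THEOREMS

We first record how loss entropy controls generalization. We then bound the entropy of stable algorithms from above and below.

### 3.1 A MULTISCALE PAC BOUND

**Theorem 1.** *Let $t_0\ge\dots\ge t_J\ge0$ depend only on $\tilde S$, and let $q=\log(2/\delta)$. For any algorithm and any loss, with probability at least $1-2(J+1)\delta$,*

$$|\Delta|\le t_J+(\|R\|+t_0)\sqrt{\frac{2(H_\delta(t_0)+q)}{n}}+4\sum_{j=1}^Jt_{j-1}\sqrt{\frac{H_\delta(t_j)+q}{n}}.\tag{1}$$

This is a standard chaining argument (cf. Audibert & Bousquet, 2007; Asadi et al., 2018). With $J=0$ and $t_0=0$, it has the form of Theorem 4 of Dong et al. (2024). Our results concern the size of its right-hand side.

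### 3.2 UPPER BOUNDS ON THE LOSS ENTROPY

**Theorem 2.** *Let the algorithm be $r$-stable and the loss $(K,M)$-regular. For any $t>0$ and $\delta\in(0,1/2]$, with $q=\log(2/\delta)$,*

$$H_\delta(t)\le C\Big(q+q^2\,\frac{K^2r^2}{t^2}+q^3\,\frac{M_t^2r^4}{t^2}\Big).$$

When $K$, $r$ and $\delta$ are constants and $t\le1$, the entropy is $O(t^{-2})$ for a fixed finite $M$, and $O(t^{-4})$ without smoothness. Neither $d$ nor $n$ appears. The weights may therefore determine all $n$ membership bits while the losses, read to a fixed accuracy, carry a bounded amount of information.

The natural first attempt is to add noise $\kappa\zeta$ to the weights, with $\zeta$ standard Gaussian. This hides $\sigma$, but it can change a loss by $K\kappa\sqrt d$. We add only the first-order effect $\kappa\langle\nabla\ell,\zeta\rangle$ to each loss, which has size $K\kappa$ in any dimension. The covariance of this noise depends on $\sigma$ and leaks information itself. It varies slowly along the edges of the cube, and the logarithmic Sobolev inequality turns that local control into an entropy bound. The leak produces the last term of Theorem 2.

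**Corollary 1.** *Under the assumptions of Theorem 2, suitable resolutions in (1) give, with probability at least $1-\delta$ and $q=\log(2n/\delta)$,*

$$|\Delta|\le C\|R\|\sqrt{q/n}+Cq^{3/2}\log(2n)\,t_\star .$$

If $Mr\le K$, then $t_\star\le2K\beta$. Loss entropy then recovers the classical stability bound up to logarithms.

#### 3.2.1 Uniformly Stable Algorithms

Mean-square stability allows a few samples to have a large influence. When this is excluded, the last term of Theorem 2 disappears at every resolution above the threshold.

**Theorem 3.** *Let the algorithm be $\beta$-uniformly stable and the loss $(K,M)$-regular. For any $\delta\in(0,1/2]$ and $t\ge C\delta^{-1/2}t_\star$,*

$$H_\delta(t)\le C\Big(\frac1\delta+\frac{\log^2(2n)}{\delta^2}\cdot\frac{nK^2\beta^2}{t^2}\Big).$$

Here the tangent noise is only as large as the effect of one sample, and the logarithmic Sobolev argument gives nothing. We show instead that the Bayes estimator of $\sigma$, averaged over noise levels, has a Jacobian of logarithmic operator norm. It therefore cannot amplify the small movements of a stable algorithm.

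### 3.3 MATCHING LOWER BOUNDS

**Theorem 4.** *Fix $n$, $K,\beta,t>0$ and $M\in[0,\infty]$. For each statement below there are a dimension, a data distribution, a $(K,M)$-regular loss and a deterministic algorithm such that the entropy bound holds with probability at least $1/2$ over $\tilde S$.*

*(a) The algorithm is $r$-stable and $H_{1/2}(t)\ge c\min\{n,\ K^2r^2/t^2+M_t^2r^4/t^2\}-C$.*

*(b) The algorithm is $\beta$-uniformly stable and $H_{1/2}(t)\ge c\min\{n,\ nK^2\beta^2/t^2\}-C$.*

*(c) The algorithm is $\beta$-uniformly stable and $H_{1/2}(ct_\star)\ge cn-C$. If $M=\infty$, the loss can be taken convex.*

*On the event in (c), for $n\ge C$, every choice of resolutions and of $\delta\le1/2$ makes the right-hand side of (1) at least $ct_\star$ with probability at least $1/2$ over $\sigma$.*

Since always $H_\delta(t)\le n\log2$, part (a) shows that Theorem 2 is sharp at $\delta=1/2$, up to multiplicative and additive universal constants. Parts (b) and (c) show that the bound of Theorem 3 is sharp up to its logarithmic factor, and that its range of resolutions is the right one.

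## 4 APPLICATION TO GRADIENT METHODS

Let $\mathcal W$ be closed and convex with diameter $D$. Let the loss be convex and $(K,M)$-regular, with $|\ell|\le KD$ on $\mathcal W$. Each method below takes $T$ projected (sub)gradient steps of size $\eta=D\sqrt n/(KT)$ from a fixed point and returns the average iterate. This is the usual tuning for an optimization error of $O(KD/\sqrt n)$.

**Corollary 2.** *With probability at least $1-\delta$, the bound (1) gives the following in every dimension.*

*(a) If $MD\le2K\sqrt n$, then $|\Delta|\le\tilde O\big((KD+MD^2)/\sqrt n\big)$ for one-pass SGD, and for gradient descent with $T=n$.*

*(b) If $M=\infty$, then $|\Delta|\le\tilde O(KDn^{-1/4})$ for gradient descent with $T=n^2$.*

*(c) If $M=\infty$, then $|\Delta|\le CKD\log^3(2n)/(\delta\sqrt n)$ for gradient descent with $T=n^3$ on a randomly weighted empirical risk. The weights are the i.i.d. variables in $(0,1]$ defined in Appendix F, and the entropy is taken over both $\sigma$ and the weights.*

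Part (a) covers the linear problems on which CMI is of order $n$, together with all smooth nonlinear ones. The perturbation appears only in the proof, and the algorithms in (a) and (b) are unchanged.

## 5 RELATED WORKS

**Loss-based information bounds** began with evaluated CMI (Steinke & Zakynthinou, 2020) and were developed by Harutyunyan et al. (2021), Hellström & Durisi (2022), Wang & Mao (2023a) and Dong et al. (2024). Several works relate them to stability by adding noise to losses, predictions or weights (Steinke & Zakynthinou, 2020; Harutyunyan et al., 2021; Rammal et al., 2022). Neu et al. (2021) analyze SGD through Gaussian perturbations that exist only in the proof. Our perturbation is a linearized version of that idea.

The **limitations in convex optimization** (Haghifam et al., 2023; Livni, 2023; Attias et al., 2024) have prompted several remedies. Wang & Mao (2023b) put stability parameters inside the generalization bound. Peng et al. (2026) replace CMI by a different information measure. The closest work is Sefidgaran et al. (2025), who obtain $n^{-1/2}$ on the known counterexamples and $n^{-1/4}$ for generalized linear losses. Their compression preserves the expected generalization error. Ours preserves the whole vector of loss differences and applies to arbitrary Lipschitz losses.

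**Stability bounds** for $\Delta$ itself are known (Bousquet & Elisseeff, 2002; Feldman & Vondrák, 2019; Bousquet et al., 2020), and we do not improve them. The new conclusion is that stability forces the losses to be compressible. For linear classes, entropy of order $t^{-2}$ is classical (Zhang, 2002). Liu (2025) and Liu & Zadik (2026) relate rate-distortion integrals sharply to Gaussian and Bernoulli processes.

Among our **tools**, bounding mutual information through a logarithmic Sobolev inequality follows Aras et al. (2019). The decay of posterior covariances comes from stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022). Lemma 7 is related to the matrix Carleson embedding theorem (Nazarov et al., 2002).

## 6 CONCLUSION

We determined the worst-case loss entropy of algorithms with stable weights and Lipschitz losses, and with it the error that multiscale loss entropy can certify. For sufficiently smooth losses this matches stability up to logarithms. For nonsmooth losses it is worse by a factor $n^{1/4}$.

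Two questions remain open. Our lower bounds use specially constructed algorithms, so they do not show that Corollary 2(b) is tight for gradient descent itself. We also do not know whether the polynomial dependence on $1/\delta$ in Theorem 3 can be made logarithmic.

# Appendix

## A PREREQUISITE DEFINITIONS AND LEMMAS

**Lemma 1** (Gross, 1975). *For $u:\{\pm1\}^n\to\mathbb R$,*

$$\mathbb E\,u^2\log\frac{u^2}{\mathbb Eu^2}\le\mathbb E\sum_i\big(u(\sigma)-u(\sigma^i)\big)_+^2 .$$

If $\mathbb P(u\ne0)\le e^{-h}$, Jensen's inequality shows that the left-hand side is at least $h\,\mathbb Eu^2$.

**Lemma 2** (Lasry & Lions, 1986). *For every 1-Lipschitz $F:\mathbb R^d\to\mathbb R$ and $s>0$, there is a 1-Lipschitz $\tilde F$ with $(1/s)$-Lipschitz gradient and $\sup|F-\tilde F|\le s$.*

**Lemma 3** (Lindblad, 1974). *The function $\mathcal D(\rho\|X)=\operatorname{tr}\rho(\log\rho-\log X)$ is jointly convex in the matrices $\rho\succeq0$ and $X\succ0$.*

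It is also nonincreasing in $X$, because the logarithm is operator monotone.

For a standard Gaussian vector $\zeta$, we use Lipschitz concentration, the Poincaré inequality $\operatorname{Var}f(\zeta)\le\mathbb E|\nabla f(\zeta)|^2$, and

$$|\mathbb Ef(\zeta+x)-\mathbb Ef(\zeta)|^2\le(e^{|x|^2}-1)\operatorname{Var}f(\zeta).\tag{2}$$

Inequality (2) is Cauchy–Schwarz applied to the likelihood ratio.

## B PROOF OF THEOREM 1

Let $\mathcal C_j$ attain $H_\delta(t_j)$, and let $x_j\in\mathcal C_j$ be nearest to $R$. Outside an event of probability $(J+1)\delta$, we have $\|R-x_j\|\le t_j$ for all $j$.

For a fixed $x$, Hoeffding's inequality gives $|\langle\sigma,x\rangle|/n\le\|x\|\sqrt{2y/n}$ with probability at least $1-2e^{-y}$. Apply this to all of $\mathcal C_0$ with $y=H_\delta(t_0)+q$. Apply it also to all of $\mathcal C_j-\mathcal C_{j-1}$ with $y=2H_\delta(t_j)+q$. The total failure probability is at most $(J+1)\delta$.

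Now write $R=x_0+\sum_{j\ge1}(x_j-x_{j-1})+(R-x_J)$. The bounds $\|x_0\|\le\|R\|+t_0$, $\|x_j-x_{j-1}\|\le2t_{j-1}$ and $|\langle\sigma,R-x_J\rangle|\le nt_J$ give (1). The proof is unchanged if the probability defining $H_\delta$ also includes the algorithm's randomness. $\square$

## C PROOF OF THEOREM 2

In Appendices C and D we allow $m$ outputs, so that $R(\sigma)=(F_l(w(\sigma)))_{l\le m}$. Dividing the loss differences by $2K$ and renaming $M/K$ as $M$, we assume that each $F_l$ is 1-Lipschitz with $M$-Lipschitz gradient. We take $M<\infty$ until the last step of each proof.

Let $\Gamma(\sigma)$ be the $m\times d$ matrix with rows $\nabla F_l(w(\sigma))$, so that $\|\Gamma\|_F^2\le m$. For $\kappa,\tau>0$ and independent standard Gaussians $\zeta\in\mathbb R^d$ and $N\in\mathbb R^m$, define

$$Y=R(\sigma)+\kappa\,\Gamma(\sigma)\zeta+\tau N.\tag{3}$$

Let $p_\sigma$ be the density of $Y$ given $\sigma$. Put $\bar p=\mathbb E_\sigma p_\sigma$, $f_y(\sigma)=p_\sigma(y)/\bar p(y)$ and $\imath=\log f_Y(\sigma)$.

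### C.1 FROM INFORMATION TO A TYPICAL SET

**Lemma 4.** *If $\mathbb P(\imath>h)\le e^{-q}$ for some $h>0$ and $q\ge\log16$, then*

$$H_{8e^{-q}}(2s)\le h+q,\qquad\text{where}\quad s=2\kappa(1+\sqrt{2q})+2\tau\sqrt{2(h+q)/m}.$$

*Proof.* Let $(\sigma',\zeta',N')$ be a conditionally independent copy of $(\sigma,\zeta,N)$ given $Y$, and mark its functions by primes. Write $Y=R+\xi=R'+\xi'$. Let $v$ be the unit vector along $R'-R$, or zero if $R'=R$. Then

$$|R'-R|=\langle v,\xi\rangle+\langle-v,\xi'\rangle,$$

and the two summands have the same law.

The law of $(\sigma,\zeta,N,\sigma')$ has density $f_Y(\sigma')=e^{\imath'}$ relative to the law under which $\sigma'$ is independent and uniform. Under the latter, $v$ is independent of $N$. Hence

$$\mathbb P\big(\langle v,N\rangle>\sqrt{2(h+q)}\big)\le\mathbb P(\imath'>h)+e^he^{-h-q}\le2e^{-q}.$$

Gaussian concentration gives $\mathbb P(|\Gamma\zeta|>\sqrt m(1+\sqrt{2q}))\le e^{-q}$. Therefore $\mathbb P(\|R-R'\|>s)\le6e^{-q}$.

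Call $\sigma$ *light* if the closed ball of radius $s$ around $R(\sigma)$ has mass less than $e^{-h-q}$ under the law of $R$. The same change of measure gives

$$\mathbb P(\sigma\text{ is light})\le\mathbb P(\|R-R'\|>s)+\mathbb P(\imath'>h)+e^he^{-h-q}\le8e^{-q}.$$

Among the points $R(\sigma)$ with $\sigma$ not light, take a maximal set with pairwise distances greater than $2s$. It covers these points at radius $2s$. Its balls of radius $s$ are disjoint, so it has at most $e^{h+q}$ elements. $\square$

### C.2 BOUNDING THE INFORMATION DENSITY

Let $\psi(x)=(1-\sqrt x)_+^2$, which is convex on $[0,\infty)$. Define

$$\Sigma=\sum_i\psi\big(p_{\sigma^i}(Y)/p_\sigma(Y)\big).$$

**Lemma 5.** *If the algorithm is $r$-stable, then for every $q\ge2$,*

$$\|\Sigma\|_{L^q}\le s_q:=C\big(qr^2/\kappa^2+q^2m\kappa^2M^2r^2/\tau^2\big).$$

*Proof.* Fix $\sigma$ and put $x_i=|\partial_i|/\kappa$. If $x_i>1$, the $i$-th summand is at most $1\le x_i^2$. Otherwise define

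$$e_i(\zeta)=R(\sigma^i)-R(\sigma)-\Gamma(\sigma^i)\partial_i+\kappa\big(\Gamma(\sigma^i)-\Gamma(\sigma)\big)\zeta .$$

Each coordinate of $e_i$ is a constant of size at most $M|\partial_i|^2/2\le\kappa M|\partial_i|$, plus a centered Gaussian with standard deviation at most $\kappa M|\partial_i|$. So $y_i=|e_i|/\tau$ satisfies

$$\|y_i^2\|_{L^q}\le Cqm\kappa^2M^2|\partial_i|^2/\tau^2 .$$

Suppose that in (3) we substitute $\zeta=\zeta_0+\partial_i/\kappa$ and $N=N_0+e_i(\zeta)/\tau$, with $\zeta_0,N_0$ independent standard Gaussians. The result is $R(\sigma^i)+\kappa\Gamma(\sigma^i)\zeta_0+\tau N_0$, which has density $p_{\sigma^i}$. Thus $p_{\sigma^i}(Y)/p_\sigma(Y)=\mathbb E[e^{\lambda_i}\mid\sigma,Y]$, where $\lambda_i$ is the log-likelihood ratio of this substitution:

$$\lambda_i=x_ig_i-x_i^2/2+y_ig_i'-y_i^2/2 .$$

Under the original law, $g_i$ and $g_i'$ are standard normal, and $g_i'$ is independent of $\zeta$. Treating the cases $y_i\le1$ and $y_i>1$ separately,

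$$\psi(e^{\lambda_i})\le\min\{1,\lambda_i^2\}\le4x_i^2(g_i^2+1)+4y_i^2(g_i'^2+1).$$

By conditional Jensen, the $i$-th summand of $\Sigma$ has $L^q$ norm at most $Cqx_i^2+Cq\|y_i^2\|_{L^q}$. Summing over $i$ and using $\sum_i|\partial_i|^2\le r^2$ completes the proof. $\square$

**Lemma 6.** *For every integer $q\ge2$, we have $\mathbb P(\imath>4e^2s_q+2q)\le e^{-q}$.*

*Proof.* Fix $h>0$ and apply Lemma 1 to $u=(\sqrt{f_y}-e^{h/2})_+$. Since $\mathbb E_\sigma f_y=1$, the support of $u$ has measure at most $e^{-h}$. Moreover, $u^2\ge f_y/4$ wherever $f_y>4e^h$, and

$$\big(u(\sigma)-u(\sigma^i)\big)_+^2\le\mathbf 1\{f_y(\sigma)>e^h\}\,f_y(\sigma)\,\psi\big(f_y(\sigma^i)/f_y(\sigma)\big).$$

Integrating against $\bar p(y)$ and applying Hölder's inequality,

$$\frac h4\,\mathbb P(\imath>h+\log4)\le\mathbb E\big[\mathbf 1\{\imath>h\}\Sigma\big]\le s_q\,\mathbb P(\imath>h)^{1-1/q}.$$

If $h\ge4e^2s_q$ and $\mathbb P(\imath>h)\ge e^{-q}$, this gives $\mathbb P(\imath>h+\log4)\le\mathbb P(\imath>h)/e$. Start at $h=4e^2s_q$ and iterate at most $q$ times. $\square$

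### C.3 COMPLETING THE PROOF

Take $q=\lceil\log(8/\delta)\rceil\le C\log(2/\delta)$, and set

$$\kappa=\frac{t}{\sqrt q+qMr},\qquad h_0=q+\frac{qr^2}{\kappa^2},\qquad\tau^2=\frac{mt^2}{h_0}.$$

Then $s_q\le Ch_0$. By Lemma 6, Lemma 4 applies with $h\le Ch_0$, and its radius satisfies $s\le Ct$. Hence

$$H_\delta(Ct)\le Ch_0\le C\big(q+q^2r^2/t^2+q^3M^2r^4/t^2\big).$$

Rescaling $t$ proves the theorem with $M$ in place of $M_t$.

For arbitrary $M\le\infty$, apply Lemma 2 to each $F_l$ with accuracy $t/2$. Then apply the bound just proved to the smoothed functions at resolution $t/2$. This replaces $M$ by $2/t$. The smaller of the two bounds is the claim. $\square$

## D PROOF OF THEOREM 3

### D.1 AVERAGED POSTERIOR COVARIANCES

**Lemma 7.** *Let $A_0,\dots,A_T$ be integrable positive semidefinite $k\times k$ matrices adapted to a filtration $(\mathcal F_j)$. Put $\bar A_j=A_j(I+A_j/T)^{-1}$. Suppose that $\mathbb EA_0\preceq2I$ and $\mathbb E[A_{j+1}\mid\mathcal F_j]\preceq\bar A_j$. Then $\bar A=\frac1T\sum_{j<T}\bar A_j$ satisfies*

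$$\mathbb P(\|\bar A\|_{\rm op}>x)\le3ek\,e^{-x}.$$

*Proof.* Let $\Omega=\{\|\bar A\|_{\rm op}>x\}$ have probability $\pi>0$, and let $v$ be a unit top eigenvector of $\bar A$. Define the martingale $\rho_j=\mathbb E[\mathbf 1_\Omega vv^\top\mid\mathcal F_j]$, and put $\mathcal D_j=\mathcal D(\rho_j\|I+A_j)$. By Lemma 3 and monotonicity,

$$\mathbb E[\mathcal D_{j+1}\mid\mathcal F_j]\ge\mathcal D(\rho_j\|I+\bar A_j)=\mathcal D_j+\operatorname{tr}\rho_j\big(\log(I+A_j)-\log(I+\bar A_j)\big).$$

For a scalar $a\ge0$ and $\bar a=a/(1+a/T)$,

$$\log\frac{1+a}{1+\bar a}\ge\frac{a-\bar a}{1+a}=\frac{a\bar a}{T(1+a)}\ge\frac{\bar a-1}{T}.$$

Apply this to the eigenvalues of $A_j$ and sum over $j$. Since $\bar A_j$ is $\mathcal F_j$-measurable,

$$\mathbb E\mathcal D_T-\mathbb E\mathcal D_0\ge\mathbb E\big[\mathbf 1_\Omega(v^\top\bar Av-1)\big]\ge\pi(x-1).$$

We have $\mathcal D_T\le0$ because $\rho_T\preceq I$. Since $\operatorname{tr}\mathbb E\rho_0=\pi$, we also have $\mathbb E\mathcal D_0\ge\mathcal D(\mathbb E\rho_0\|3I)\ge-\pi\log(3k/\pi)$. Thus $x-1\le\log(3k/\pi)$. $\square$

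### D.2 BOUNDING THE MUTUAL INFORMATION

**Lemma 8.** *Let the algorithm be $\beta$-uniformly stable, and take $\kappa=\beta$ in (3). With $\Lambda=\log(n+m)$ and $\varepsilon^2=mM^2\beta^4/\tau^2$,*

$$I(\sigma;Y)\le C\Lambda\beta\sqrt{nm}/\tau+Cn\varepsilon^2 .$$

*Proof.* Since $I(\sigma;Y)\le n$, we may assume $\varepsilon^2\le1/16$.

*Step 1: the observations.* Put $G=G(\sigma,\zeta)=(R(\sigma)+\beta\Gamma(\sigma)\zeta)/\tau$. Let $Y_\theta=\theta G+B_\theta$ for an independent standard Brownian motion $B$. We identify $Y_1$ with $Y/\tau$.

Fix $p\in(0,1)$ and an integer $T\ge2$, and put $\theta_j=1+j/T$. At step $0$ we observe $Y_1$ and the signs outside a random set $S_0$, which contains each index independently with probability $p$. At each step $j=1,\dots,T$ we observe $Y_{\theta_j}$, and each sign is revealed independently with probability $1/T$. Let $\mathcal F_j$ contain the observations and revealing indicators up to step $j$. Let $S$ be the set of indices that are never revealed.

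Write $\mu_j=\mathbb E[\sigma\mid\mathcal F_j]$ and $\Psi(p)=\mathbb E\sum_{i\in S_0}\mu_{0,i}^2$. Expand $I(\sigma;Y)$ by the chain rule, ordering the coordinates by decreasing independent uniform labels. Given that $i$ has label $p$, each other coordinate precedes it with probability $1-p$. A sign with mean $\mu$ has relative entropy at most $\mu^2$ from a uniform sign. Therefore

$$I(\sigma;Y)\le\int_0^1\frac{\Psi(p)}{p}\,dp.\tag{4}$$

*Step 2: the covariances.* Let $V=(\sigma,G)$ and $A_j=\operatorname{Cov}(V\mid\mathcal F_j)$. Estimating $V$ by $(0,Y_1)$ shows that $\mathbb EA_0\preceq2I$.

Let $\chi_i$ be the revealing indicators of step $j+1$. At that step we observe

$$O=\big((\chi_i\sigma_i)_i,\ Y_{\theta_{j+1}}-Y_{\theta_j}\big).$$

Given $\mathcal F_j$ and $V$, the vector $O$ has mean $V/T$ and covariance at most $I/T$. With $\hat V=\mathbb E[V\mid\mathcal F_j]$, consider the estimator $\hat V+\bar A_j(O-\hat V/T)$. Its conditional error covariance is at most

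$$(I-\bar A_j/T)^2A_j+\bar A_j^2/T=\bar A_j .$$

Hence $\mathbb E[A_{j+1}\mid\mathcal F_j]\preceq\bar A_j$, and Lemma 7 applies with $k=n+m$. Also $\|A_j-\bar A_j\|_{\rm op}\le\|A_j\|_{\rm op}^2/T$ and $\mathbb E\|A_j\|_{\rm op}^4\le\mathbb E|V|^8<\infty$. We can therefore fix $T$ large enough that

$$\mathbb E\Big\|\frac1T\sum_{j<T}A_j\Big\|_{\rm op}^2\le C\Lambda^2.\tag{5}$$

*Step 3: an averaged estimator.* Define

$$\varphi=\frac1T\sum_{j<T}\frac{\mu_j}{\theta_j},\qquad Q=\mathbb E\sum_{i\in S}\sigma_i\varphi_i .$$

Conditioning on future revealing indicators does not change the posteriors. So $\mathbb E[\mathbf 1_{i\in S}\,\sigma_i\mu_{j,i}]=\mathbb E[\mathbf 1_{i\in S}\,\mu_{j,i}^2]$, and this quantity is nondecreasing in $j$ by the martingale property. Since $1\le\theta_j\le2$ and $(1-1/T)^T\ge1/4$, we obtain

$$Q\ge\Psi(p)/8,\qquad Q\ge\mathbb E\sum_{i\in S}\varphi_i^2,\tag{6}$$

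where the second inequality also uses Jensen's inequality.

The posterior at step $j$ is the prior conditioned on the revealed signs and tilted by $\exp(\langle Y_{\theta_j},G\rangle-\theta_j|G|^2/2)$. Hence the derivative of $\mu_j$ with respect to $Y_{\theta_j}$ is $\operatorname{Cov}(\sigma,G\mid\mathcal F_j)$.

Let $\varphi(g)$ denote the estimator evaluated on the path $\theta g+B_\theta$, with the same revealed signs. Its Jacobian at $g=G$ is $\frac1T\sum_{j<T}\operatorname{Cov}(\sigma,G\mid\mathcal F_j)$, which is a block of the matrix in (5). The Poincaré inequality in $\zeta$, with all other variables fixed, now gives

$$\mathbb E\sum_i\operatorname{Var}_\zeta\varphi_i\big(G(\sigma,\zeta)\big)\le C\Lambda^2\beta^2m/\tau^2.\tag{7}$$

*Step 4: flipping an unrevealed sign.* Condition on all revealing indicators. For $i\in S$, the estimator depends on $\sigma_i$ only through $G$. Thus

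$$2\,\mathbb E\,\sigma_i\varphi_i=\mathbb E\,\sigma_i\big[\varphi_i(G)-\varphi_i(G_i')\big]+\mathbb E\,\sigma_i\big[\varphi_i(G_i')-\varphi_i(G_i'')\big],$$

where $G_i'=G(\sigma,\zeta+\partial_i/\beta)$ and $G_i''=G(\sigma^i,\zeta)$.

The first term shifts $\zeta$ by a vector of norm at most one. By (2), it is at most $\sqrt2\,\mathbb E(\operatorname{Var}_\zeta\varphi_i)^{1/2}$.

For the second term, put $e_i=G_i''-G_i'$. Then

$$\tau e_i=R(\sigma^i)-R(\sigma)-\Gamma(\sigma)\partial_i+\beta\big(\Gamma(\sigma^i)-\Gamma(\sigma)\big)\zeta .$$

Smoothness gives $|e_i|^2\le\frac{\varepsilon^2}{m}\sum_l(\frac12+2g_l^2)$, where, given $\sigma$, the $g_l$ are centered Gaussians of variance at most one. By Jensen's inequality,

$$\mathbb Ee^{2|e_i|^2}\le e^{\varepsilon^2}(1-8\varepsilon^2)^{-1/2}\le1+C\varepsilon^2 .$$

Changing the signal by $e_i$ shifts the standardized Brownian increments by a vector of squared norm at most $2|e_i|^2$. By (2) and Cauchy–Schwarz, the second term is at most $C\varepsilon(\mathbb E\varphi_i(G_i'')^2)^{1/2}$. This equals $C\varepsilon(\mathbb E\varphi_i(G)^2)^{1/2}$ by the symmetry $\sigma\leftrightarrow\sigma^i$.

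Sum over $i\in S$ and average over the indicators. Using $\mathbb E|S|\le pn$, Cauchy–Schwarz, (6) and (7),

$$Q\le C\sqrt{pn}\,\Lambda\beta\sqrt m/\tau+C\varepsilon\sqrt{pnQ}.$$

Hence $\Psi(p)\le8Q\le C\sqrt p\,\Lambda\beta\sqrt{nm}/\tau+Cpn\varepsilon^2$. Substituting into (4) proves the lemma. $\square$

### D.3 COMPLETING THE PROOF

Write $\mathcal I=I(\sigma;Y)$. The negative part of $\imath$ has mean at most $1/e$, so $\mathbb P(\imath>h)\le(\mathcal I+1)/h$. Lemma 4 therefore applies with $q=\log(8/\delta)$ and $h=8(\mathcal I+1)/\delta$. Note that $q\le h$.

For a large universal constant $C_1$, choose

$$h_0=C_1\Big(\frac1\delta+\frac{\Lambda^2r^2}{\delta^2t^2}\Big),\qquad\tau^2=\frac{mt^2}{h_0}.$$

Suppose that $t\ge C_1\delta^{-1/2}(\beta+M\beta^2\sqrt n)$. Lemma 8 gives

$$\frac{h+q}{h_0}\le\frac C\delta\Big(\frac{\Lambda r}{t\sqrt{h_0}}+\frac{M^2\beta^4n}{t^2}+\frac1{h_0}\Big)\le\frac C{\sqrt{C_1}}.$$

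The radius in Lemma 4 satisfies $2s\le C\beta\sqrt q+Ct\sqrt{(h+q)/h_0}$. For large $C_1$ this is at most $t$, and we obtain $H_\delta(t)\le h_0$.

This proves the theorem when $M\beta^2\sqrt n\le\beta n^{1/4}$. Otherwise apply Lemma 2 with accuracy $t/2$. The new smoothness constant is $2/t$, and $(2/t)\beta^2\sqrt n\le2\beta n^{1/4}$ whenever $t\ge\beta n^{1/4}$. The bound just proved, used at resolution $t/2$, gives the claim. For general $m$, the factor $\log(2n)$ in the theorem is $\log(n+m)$. $\square$

## E PROOF OF THEOREM 4

### E.1 A COLLISION ARGUMENT

Let $k\le n$. Each sample is a pair $(b,u)$, where $b\in\{0,1\}$ and $u\in\{\pm1\}^k$ are independent and uniform. The algorithm will read only the bits $b$, and the loss $\ell(w,u)$ will read only $u$. Let $w,w'$ be the outputs for two independent splits $\sigma,\sigma'$ of the same supersample. For a fresh $u$, put $X=\ell(w,u)-\ell(w',u)$.

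**Lemma 9.** *Suppose that, outside an event of probability $e^{-ck}$ for $(w,w')$,*

$$\mathbb E_uX=0,\qquad\mathbb E_uX^2\ge ca^2,\qquad\mathbb E_uX^4\le C(\mathbb E_uX^2)^2 .$$

*Then there is a universal $c'>0$ such that $H_{1/2}(c'a)\ge c'k-\log16$ with probability at least $1/2$ over $\tilde S$.*

*Proof.* Given $(w,w')$, the $n$ coordinates of $R(\sigma)-R(\sigma')$ are i.i.d., and each is a difference of two independent copies of $X$. By the Paley–Zygmund inequality, each has absolute value at least $ca$ with probability at least $c$. For small $c'$, Hoeffding's inequality then gives

$$\mathbb P\big(\|R(\sigma)-R(\sigma')\|\le2c'a\big)\le2e^{-c'k},$$

where the probability includes $\tilde S$.

With probability at least $1/2$ over $\tilde S$, the corresponding conditional probability is at most $4e^{-c'k}$. On the other hand, if balls of radius $c'a$ around $\mathcal C$ cover mass $1/2$, Cauchy–Schwarz shows that it is at least $1/(4|\mathcal C|)$. $\square$

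Because of the additive constant in Theorem 4, we may assume below that $k$ exceeds a universal constant. We write $b_1,\dots,b_n$ for the training bits.

### E.2 THREE CONSTRUCTIONS

**A linear loss.** Choose $k$ disjoint blocks of $s=\lfloor n/k\rfloor$ positions. Let $w_j$ be $\beta$ times the sum of the training bits in block $j$, and let $\ell(w,u)=K\langle u,w\rangle/\sqrt k$. The algorithm is $\beta$-uniformly stable and the loss is $(K,0)$-regular.

Each $(w_j-w_j')/\beta$ is a sum of $s$ independent symmetric variables in $\{0,\pm1\}$ of variance $1/4$, and different blocks are independent. The Paley–Zygmund and Hoeffding inequalities give $|w-w'|^2\ge c\beta^2n$ outside an event of probability $e^{-ck}$. The variable $X$ is a Rademacher sum, so Lemma 9 applies with

$$a=Kr/\sqrt k.\tag{8}$$

**An oscillating loss.** Let $\gamma=r/\sqrt k$ and $w=\gamma(b_1,\dots,b_k)$. This algorithm is $r$-stable, and it is $\beta$-uniformly stable when $k=n$. For $x\in\mathbb R^k$, define

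$$P(x)=\frac1{\sqrt k}\sum_j\sin^2(\pi x_j),\qquad\Theta_u(x)=\frac1{\sqrt k}\sum_ju_j\sin^2\frac{\pi x_j}2,\qquad\Phi_u=e^{-P}\sin\Theta_u .$$

Direct differentiation gives $|\nabla P|^2+|\nabla\Theta_u|^2\le Ck^{-1/2}P$. Both Hessians are diagonal, with entries of size at most $Ck^{-1/2}$. Since $(1+P)e^{-P}\le1$, it follows that $|\nabla\Phi_u|\le Ck^{-1/4}$ and $\|\nabla^2\Phi_u\|_{\rm op}\le Ck^{-1/2}$. Therefore $\ell(w,u)=a\Phi_u(w/\gamma)$ is $(K,M)$-regular for

$$a=c\min\{Krk^{-1/4},\ Mr^2k^{-1/2}\}.\tag{9}$$

At the output $\gamma b$, the loss equals $a\sin(\langle u,b\rangle/\sqrt k)$. The two bit vectors $b,b'$ differ independently in each position with probability $1/4$. So they differ in at least $k/8$ positions outside an event of probability $e^{-ck}$.

For such pairs and large $k$, we claim that $\mathbb E_uX^2\ge ca^2$. If not, take a sequence of pairs with $k\to\infty$ and $\mathbb E_uX^2/a^2\to0$. Along a subsequence, $(\langle u,b\rangle,\langle u,b'\rangle)/\sqrt k$ converges in law to a centered Gaussian pair $(g,g')$ with $\operatorname{Var}(g-g')\ge1/8$. But

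$$\sin g-\sin g'=2\cos\tfrac{g+g'}2\,\sin\tfrac{g-g'}2$$

is almost surely nonzero, which is a contradiction. Since $X$ is symmetric and $|X|\le2a$, Lemma 9 applies with (9).

**A convex loss.** Take $k=n$ and unit vectors $v_0,v_1\in\mathbb R^2$ with $\langle v_0,v_1\rangle=1-n^{-1/2}$. Put $\rho=\beta n^{1/4}/\sqrt2$, and let the algorithm output $w_b=\rho\,v_{b_1}\otimes\dots\otimes v_{b_n}$. Changing one bit moves the output by exactly $\beta$. With $a=K\rho/3$, define

$$\ell(w,u)=\max_{b'\in\{0,1\}^n}\Big\{a\sin\frac{\langle u,b'\rangle}{\sqrt n}+K\Big(\frac{\langle w,w_{b'}\rangle}\rho-\rho\Big)\Big\}.$$

This loss is convex and $K$-Lipschitz. Evaluate it at $w=w_b$, and let $b'$ have Hamming distance $j$ from $b$. Compared with the choice $b'=b$, the first term gains at most $a\min\{2,j/\sqrt n\}$. The second loses at least $K\rho(1-e^{-j/\sqrt n})$, which is no smaller. Thus $\ell(w_b,u)=a\sin(\langle u,b\rangle/\sqrt n)$. The preceding argument applies, with $a$ of order $K\beta n^{1/4}$.

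### E.3 COMPLETING THE PROOF

For (b), use (8) with $k=\lfloor\min\{n,cK^2r^2/t^2\}\rfloor$. For (a), use the better of this construction and (9) with $k=\lfloor\min\{n,cM_t^2r^4/t^2\}\rfloor$. In both cases the resolution $c'a$ of Lemma 9 is at least $t$.

For (c), take $k=n$. The larger of (8) and (9) is then at least $ct_\star$. When $M=\infty$, use the convex construction instead.

For the last assertion, let $t'=ct_\star$ satisfy $H_{1/2}(t')\ge cn$. If $t_J>t'$, the first term of (1) suffices. Otherwise let $j$ be the first index with $t_j\le t'$, so that $H_\delta(t_j)\ge cn$. If $j\ge1$, the $j$-th summand of (1) is at least $ct'$. If $j=0$, the second term is at least $c\|R\|$. In that case $\mathbb P(\|R\|>t')>1/2$, since otherwise $\mathcal C=\{0\}$ would give $H_{1/2}(t')=0$. $\square$

## F PROOF OF THE COROLLARIES

We apply Theorem 1 with $J\le C\log(2n)$ and confidence parameter $\delta'=c\delta/\log(2n)$, so that $2(J+1)\delta'\le\delta$.

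**Proof of Corollary 1.** For finite $M$, put $a=qKr+q^{3/2}Mr^2$. Theorem 2 gives $H_{\delta'}(t)\le C(q+a^2/t^2)$. Take $t_j=2^{-j}a/\sqrt q$ and $J=\lceil\log_2n\rceil$. Apart from $C\|R\|\sqrt{q/n}$, each term of (1) is at most

$$Ca/\sqrt n\le Cq^{3/2}(K\beta+M\beta^2\sqrt n).$$

For any $M$, put $t_0=\sqrt q\,Kr$. Theorem 2 also gives $H_{\delta'}(t)\le Cq(1+t_0^4/t^4)$. Take $t_j=2^{-j}t_0$ and $J=\lceil\frac14\log_2n\rceil$. The sum in (1) is now geometric, and the total is at most $C\|R\|\sqrt{q/n}+CqK\beta n^{1/4}$. Using the better of the two choices proves the claim. $\square$

**Proof of Corollary 2.** In all cases $\|R\|\le2KD$.

(a) Since $\eta\le2/M$, projected gradient steps are nonexpansive (Hardt et al., 2016). Both methods therefore have $\beta\le2\eta K=2D/\sqrt n$, and Corollary 1 applies.

(b) We recall the argument of Bassily et al. (2020). Consider two convex $K$-Lipschitz objectives whose chosen subgradients differ everywhere by at most $\varepsilon$. By monotonicity of subgradients, the distances $d_j$ between their iterates satisfy $d_{j+1}^2\le d_j^2+2\eta\varepsilon d_j+4\eta^2K^2$. Hence

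$$\max_{j\le T}d_j\le2\eta\varepsilon T+2\eta K\sqrt T.\tag{10}$$

With $\varepsilon=2K/n$ and $T=n^2$, this gives $\beta\le6D/\sqrt n$, and Corollary 1 applies.

(c) Let $N\in\{n,n+1\}$ be odd. Let $X_i$ be $N^{-1/2}$ times a sum of $N$ fresh independent signs, clipped to $[-1,1]$. Put $\sigma_i=\operatorname{sign}X_i$, and give the $i$-th training sample the weight $|X_i|$. By symmetry, the weights are independent of $\sigma$, so the learner can draw them itself. Its objective is

$$\frac1n\sum_i\big[(X_i)_+\,\ell(w,Z_{i,0})+(-X_i)_+\,\ell(w,Z_{i,1})\big].$$

Flipping one of the $nN$ underlying signs changes the subgradients by at most $2Kn^{-3/2}$. By (10) with $T=n^3$, it moves the output by at most $6D/n$. Appendix D, applied with $nN$ signs and $m=n$ outputs, gives

$$H_{\delta'}(t)\le C\Big(\frac1{\delta'}+\frac{K^2D^2\log^2(2n)}{\delta'^2t^2}\Big)\qquad\text{for }t\ge t_{\min}:=\frac{CKD}{\sqrt{\delta'n}}.$$

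Take $t_j=2^{J-j}t_{\min}$, where $J\ge0$ is the least integer with $t_0\ge KD$. Each of the at most $C\log(2n)$ terms of (1) is then at most $CKD\log(2n)/(\delta'\sqrt n)$. Summing them gives the claim. $\square$
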